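\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{claim}{\sc Claim}
\newenvironment{proof}{\par\noindent{\sf Proof.}}{\hspace*{\fill}$\Box$\par\vspace{1ex}}

\begin{document}

\title{\bf Time-Bounded Incompressibility of Compressible Sequences
and the Complexity of $\sum 2^{-f(n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a total recursive function and $g$ a nondecreasing total recursive
function of moderate growth, such as a constant, $\log n$, or $n/\log n$.
Every total recursive time bound $t$ admits a sequence whose initial segments
of length $n$ are compressible to $g(n)+O(1)$ bits, but not below
$n-f(n)-O(1)$ bits in time $t$, if and only if $\Omega_f=\sum 2^{-f(n)}$ is
finite and its first $n$ digits are compressible to $g(n)+O(1)$ bits.
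If $n-f(n)$ is unbounded above, then there are uncountably many such sequences
for every $t$ if and only if one sequence serves for all $t$, and this happens
if and only if the complexity of those digits falls below $g(n)$ by a margin
tending to infinity. Without a growth restriction, the least attainable
complexity is that of $\Omega_f$ (when finite) up to a logarithmic term, which
cannot be removed. These results turn an existence theorem of Daylight, Koolen
and Vit\'anyi into a characterization.
\end{abstract}

\section{Introduction}

The Kolmogorov complexity of a binary string measures how short a program for
the string can be. The time-bounded version asks the same of programs that
must meet a deadline. To be precise, fix a universal Turing machine $U$. The
{\em conditional Kolmogorov complexity} $C(x|y)$ is the least length of a
program $p$ with $U(p,y)=x$. For a total recursive function $t$, the
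{\em time-bounded complexity} $C^t(x|y)$ is defined likewise, counting only
programs that halt within $t(|x|)$ steps. We write $C(x)$ when the condition
is empty, and $K(x)$ for prefix complexity. The textbook \cite{LiVi08} covers
these notions.

Let $\omega_{1:n}$ be the first $n$ bits of an infinite binary sequence
$\omega$. We call $\omega$
\[
\begin{array}{lcl}
\mbox{\em $g$-compressible} & \mbox{if} & C(\omega_{1:n}|n)\leq g(n)+O(1),\\[2pt]
\mbox{\em $(f,t)$-incompressible} & \mbox{if} & C^t(\omega_{1:n}|n)\geq n-f(n)-O(1).
\end{array}
\]
The inequalities must hold for all $n$, and the constants may depend on
everything except $n$. We ask for which $f$ and $g$ the two properties are
compatible, however large the time bound. The answer depends on the number
\[
\Omega_f=\sum_{n\geq 1}2^{-f(n)} .
\]

\subsection{Related Work}\label{sect.related}

Barzdins \cite{Ba68} showed that the characteristic sequence of every
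recursively enumerable (r.e.) set is $\log n$-compressible, and that one such
sequence has linear time-bounded complexity under every total recursive time
bound. The main theorem of Daylight, Koolen and Vit\'anyi \cite{DKV09} has two
items on finite strings, and the following item on infinite sequences, which
is the one we improve.

\begin{lemma}[\cite{DKV09}, Theorem 1(iii)]\label{lem.dkv}
Fix a total recursive $t$. The bound
$C^t(\omega_{1:n}|n)\geq\frac14 n-\log n$, for all $n$, is met by
$2^{\aleph_0}$ sequences with $C(\omega_{1:n}|n)\leq\log n$, and by infinitely
many recursive sequences.
\end{lemma}

Stronger bounds are available from the theory of randomness. Daley \cite{Da73}
and Ko \cite{Ko86} studied simple sequences that are complex under resource
bounds. Schnorr \cite{Sc71} showed that every recursive martingale fails on
some recursive sequence. Lathrop and Lutz \cite{LL99} constructed a
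recursively random sequence with $K(\omega_{1:n})\leq K(n)+g(n)+O(1)$ for
every nondecreasing unbounded recursive $g$; see also Merkle \cite{Me08}.
These methods replace $\frac14 n-\log n$ by $n-f(n)-O(1)$ whenever $f$ is
recursive and $\Omega_f$ is a recursive real. We claim no novelty for the
existence of sequences in that case.

In the other direction, Martin-L\"of \cite{ML71} proved that if $f$ is
recursive and $\Omega_f=\infty$, then every sequence has
$C(\omega_{1:n}|n)<n-f(n)$ infinitely often. Miller and Yu \cite{MY08} found a
recursive $f$ for which $C(\omega_{1:n})\geq n-f(n)-O(1)$ characterizes
Martin-L\"of randomness. Bienvenu, Downey, Nies and Merkle \cite{BDNM15}
proved that a recursive $f$ has this property exactly when $\Omega_f$ is
finite and Martin-L\"of random. Such $f$ are called Solovay functions, and
H\"olzl, Kr\"aling and Merkle \cite{HKM13} relate them to time-bounded
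complexity.

This work concerns sums $\Omega_f$ that are recursive, random, or infinite.
We treat all recursive $f$, and hence the whole range between a recursive sum
and a random one.

\subsection{Present Results}

If $\Omega_f<\infty$, let $\alpha=\alpha_1\alpha_2\ldots$ be its sequence of
binary digits after the point, in the expansion with infinitely many ones.
A {\em lookahead} is a nondecreasing total recursive function $u$ with
$u(n)\geq n$ and $\sum_n 2^{n-u(n)}<\infty$. A nondecreasing total recursive
function $g$ is {\em moderate} if $g(u(n))\leq g(n)+O(1)$ for some lookahead
$u$. The lookahead $n+\lfloor 2\log n\rfloor$ shows that the constants and
the integer parts of $k\log n$, $\sqrt n$ and $n/\log 4n$ are moderate.

\begin{theorem}\label{theo.main}
Below, $f$ and $t$ denote total recursive functions.

{\rm (i)} Let $g$ be moderate. There is a $g$-compressible
$(f,t)$-incompressible sequence for every $t$ if and only if
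$\Omega_f<\infty$ and $\alpha$ is $g$-compressible
{\rm (}Lemmas~\ref{lem.nec} and~\ref{lem.one}{\rm )}.

{\rm (ii)} Let $g$ be moderate and let $n-f(n)$ be unbounded above. The
following are equivalent
{\rm (}Lemmas~\ref{lem.margin} and~\ref{lem.many}{\rm )}.
\begin{enumerate}
\item[{\rm (a)}] For every $t$, uncountably many $g$-compressible sequences
are $(f,t)$-incompressible.
\item[{\rm (b)}] Some $g$-compressible sequence is $(f,t)$-incompressible for
every $t$.
\item[{\rm (c)}] There are $2^{\aleph_0}$ sequences as in {\rm (b)}.
\item[{\rm (d)}] $\Omega_f<\infty$ and $g(n)-C(\alpha_{1:n}|n)\to\infty$.
\end{enumerate}

{\rm (iii)} Let $\Omega_f<\infty$. There is a $t$ such that every
$(f,t)$-incompressible $\omega$ satisfies
\[
K(\omega_{1:n})\geq C(\alpha_{1:n}|n)-O(1).
\]
There are $2^{\aleph_0}$ sequences $\omega$ that are $(f,t)$-incompressible
for every $t$ and satisfy
\[
C(\omega_{1:n}|n)\leq C(\alpha_{1:n}|n)+\log n+o(\log n)
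\]
{\rm (}Lemma~\ref{lem.point} and Corollary~\ref{cor.point}{\rm )}.

{\rm (iv)} Let $g,G$ be nondecreasing and total recursive, and suppose that
for some $0<\theta<1$,
\begin{equation}\label{eq.slope}
g(m)-g(n)\leq\theta(m-n)+O(1)\quad\mbox{for all } m\geq n .
\end{equation}
There is a lookahead $u$ with $g(u(n))\leq G(n)+O(1)$ if and only if, for
every $t$ and every $f$ with $\Omega_f<\infty$ and $g$-compressible $\alpha$,
some $G$-compressible sequence is $(f,t)$-incompressible
{\rm (}Lemmas~\ref{lem.one} and~\ref{lem.sharp}{\rm )}.
\end{theorem}

Up to additive constants, Lemma~\ref{lem.dkv} concerns a single $f$, whose sum
is recursive. Item (i) decides the question for every recursive $f$. Item (ii)
connects the two orders of quantification that are contrasted in \cite{DKV09}:
having uncountably many sequences for each time bound is equivalent to having,
as Barzdins does, one sequence for all time bounds. Both are strictly stronger
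than the condition in item (i), by Corollary~\ref{cor.kummer}.

Since $K(\omega_{1:n})\leq C(\omega_{1:n}|n)+O(\log n)$, item (iii) determines
the least attainable complexity to within $O(\log n)$. (For random $\Omega_f$
the characterization in \cite{BDNM15} is more precise.) Item (iv) shows that
the coefficient of $\log n$ in item (iii) is optimal, and that item (i) fails
for every nondecreasing recursive $g$ that satisfies (\ref{eq.slope}) and is
not moderate; see Corollary~\ref{cor.sharp}.

Section~\ref{sect.prel} fixes notation, and Section~\ref{sect.finite}
describes a pruning algorithm on finite strings. Section~\ref{sect.lower} uses
it to describe $\alpha$ with the help of an incompressible sequence.
Section~\ref{sect.upper} goes in the opposite direction.
Section~\ref{sect.sharp} treats sharpness and examples, and
Section~\ref{sect.concl} concludes.

\section{Preliminaries}\label{sect.prel}

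The functions $f,g,G,u,t$ are total recursive, map positive integers to
nonnegative integers, and logarithms are binary. We write $|x|$ for the length
of a string, $|S|$ for the size of a set, and $\epsilon$ for the empty string.
As usual, $U$ is chosen so that every partial recursive $\phi$ has a string
$w$ with $U(wp,y)=\phi(p,y)$ for all $p,y$. If no program meets the time
bound, then $C^t(x|y)=\infty$. A positive integer $d$ has a self-delimiting
code of $2\log d+O(1)$ bits.

For a string $x$, let $\Gamma(x)$ be the set of infinite sequences extending
$x$, and put $\Gamma(S)=\bigcup_{x\in S}\Gamma(x)$. The uniform measure is
$\lambda$. A {\em tree} $T$ is a nonempty set of strings closed under
prefixes, and $T_n=T\cap\{0,1\}^n$. A {\em path} of $T$ is an infinite
sequence all of whose prefixes are in $T$. The tails of our series are
\[
r(s)=\sum_{i>s}2^{-f(i)} .
\]

\begin{lemma}\label{lem.index}
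Let the sets $S(d,s)\subseteq\{0,1\}^s$ be computable from $d,s\geq1$, with
$|S(d,s)|\leq 2^{s-f(s)-d}$. There is a $t$ such that, if $\omega$ is
$(f,t)$-incompressible, then for all sufficiently large $d$ no prefix of
$\omega$ is in $\bigcup_s S(d,s)$.
\end{lemma}
\begin{proof}
Given $s$, describe a member of $S(d,s)$ by $d$ and its index in the set. This
is a program of length at most $s-f(s)-d+2\log d+O(1)$. The set is empty if
$d>s$. So for each $s$ there are finitely many of these programs, we can list
them, and they all halt. Let $t(s)$ be their largest running time, or $0$ if
there are none. The lemma follows because $d-2\log d\to\infty$.
\end{proof}

\begin{lemma}\label{lem.tail}
Let $\Omega_f<\infty$. From $\alpha_{1:n}$ we can compute an $s$ with
$r(s)\leq2^{-n}$. Conversely, from $n$, any such $s$, and one extra bit, we
can compute $\alpha_{1:n}$.
\end{lemma}
\begin{proof}
Given $n$, knowing $\alpha_{1:n}$ is the same as knowing
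$a=\lceil2^n\Omega_f\rceil-1$, since the digits before the point are a
constant. Given $a$, search for a partial sum exceeding $a2^{-n}$. Conversely,
if a partial sum $q$ satisfies $q<\Omega_f\leq q+2^{-n}$, then
$a-\lfloor2^nq\rfloor\in\{0,1\}$.
\end{proof}

We shall find such an $s$ by a form of Barzdins's counting argument. A
{\em counter} is a bounded nondecreasing sequence of nonnegative rationals
$\Phi(s)$, computable from the data at hand. Its {\em reading} is the integer
$z=\max_s\lfloor\Phi(s)\rfloor$. Given $z$, we can search for an $s_0$, as
large as we like, with $\Phi(s_0)\geq z$. Then
\begin{equation}\label{eq.counter}
\Phi(s)-\Phi(s_0)<1\quad\mbox{for all } s\geq s_0 .
\end{equation}

\section{Pruning Finite Strings}\label{sect.finite}

Lemma~\ref{lem.index} lets us delete a fraction $2^{-f(s)-d}$ of the strings
of each length $s$ without losing a given incompressible sequence, provided
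$t$ and $d$ are large. Spending this allowance over many lengths to cover a
set of sequences is the idea of \cite{ML71}; related covering arguments appear
in \cite{BDNM15,BS11}. We need to cover infinitely many nested sets with a
single allowance, and we do so by giving priority to the innermost set.

A {\em target} $A$ is a family of sets $A_j^s$, $1\leq j\leq s$. Each has the
form $\Gamma(S)$ for a set $S\subseteq\{0,1\}^s$ computable from $j,s$, and we
require $A_{j+1}^s\subseteq A_j^s\subseteq A_j^{s+1}$ where these are defined.
Put $A_j=\bigcup_sA_j^s$. The {\em rank} of a string $x$ of length $s$ is the
number of $j\leq s$ with $\Gamma(x)\subseteq A_j^s$. Thus, for $j\leq s$, the
rank is at least $j$ exactly when $\Gamma(x)\subseteq A_j^s$. The inputs of
the next algorithm are a recursive tree $Q$, a target $A$, and an integer
$d\geq1$.

\medskip
{\bf Algorithm} ${\cal A}(Q,A,d)$

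Put $P_0=\{\epsilon\}$. For $s=1,2,\ldots$ do the following.

{\bf Step 1.} List the strings of $Q_s$ that extend a string of $P_{s-1}$, in
order of decreasing rank. Break ties lexicographically.

{\bf Step 2.} Delete the first $\lfloor2^{s-f(s)-d}\rfloor$ strings of the
list, or all of them if there are fewer. Let $P_s$ be the set of strings that
remain.
{\bf End of Algorithm}
\medskip

The output $P=\bigcup_sP_s$ is a recursive subtree of $Q$. Say that $s$ is
{\em busy for $j$} if $s>j$ and $\Gamma(P_s)$ meets $A_j^s$. This relation is
decidable. Let $\beta_j(s)$ be the sum of $2^{-f(i)}$ over the $i\leq s$ that
are busy for $j$.

\begin{lemma}\label{lem.prune}
{\rm (i)} If the targets $A(d)$ are computable uniformly in $d$, then there is
a $t$ such that every $(f,t)$-incompressible path of $Q$ is a path of the
output of ${\cal A}(Q,A(d),d)$ for all sufficiently large $d$.

{\rm (ii)} In every run of ${\cal A}(Q,A,d)$, and for all $s_1\geq j$,
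\[
\sum_{s>s_1,\ s\ {\rm busy\ for}\ j}2^{-f(s)}
\leq 2^d\left(\lambda(A_j\cap\Gamma(P_{s_1}))+2^{-s_1}\right).
\]
In particular, $\beta_j(s)\leq2^d(\lambda(A_j)+2^{-j})$ for all $s$.
\end{lemma}
\begin{proof}
(i) Apply Lemma~\ref{lem.index} to the sets $S(d,s)$ deleted in Step 2.

(ii) Let $s>s_1$ be busy for $j$. Then a string of rank at least $j$ survives
Step 2. Hence the full number of strings was deleted, and all of them have
rank at least $j$. So $\Gamma(S(d,s))$ is a subset of $A_j\cap\Gamma(P_{s_1})$
of measure at least $2^{-f(s)-d}-2^{-s}$. These sets are disjoint for
different $s$, because no extension of a deleted string is ever listed. Sum
over $s$. For the last assertion take $s_1=j$.
\end{proof}

\section{From Infinite Sequences to the Sum}\label{sect.lower}

The first lemma needs no assumption on the growth of $g$.

\begin{lemma}\label{lem.nec}
For all total recursive $f,g$ there is a $t$ with the following property. If
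some $g$-compressible sequence is $(f,t)$-incompressible, then
$\Omega_f<\infty$ and $\alpha$ is $g$-compressible.
\end{lemma}
\begin{proof}
Let $T(d)$ be the tree of strings $x$ such that $C(x_{1:n}|n)\leq g(n)+d$ for
$1\leq n\leq|x|$. It is r.e.\ uniformly in $d$. Write it as the union of an
increasing computable sequence of finite trees $T(d)^s$. Let $P(d)$ be the
output of Algorithm ${\cal A}$ on the full binary tree, the target
$A_j^s=\Gamma(T(d)_j^s)$, and $d$. Take $t$ from Lemma~\ref{lem.prune}(i).

A $g$-compressible $(f,t)$-incompressible sequence $\omega$ is a path of both
$T=T(d)$ and $P=P(d)$ for some $d$. Fix this $d$. We have
$|T_m|<2^{g(m)+d+1}$, so Lemma~\ref{lem.prune}(ii) gives
$\beta_m(s)\leq2^{g(m)+2d+1-m}$. For $0\leq k\leq m-n$ we therefore have a
counter
\begin{equation}\label{eq.phi}
\Phi(s)=2^{-k}|T_m^s|+2^n\beta_m(s)<2^{g(m)+2d+2-k}.
\end{equation}
Given $n,m,k$ and its reading, we find by (\ref{eq.counter}) an $s_0\geq m$
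such that
\begin{equation}\label{eq.after}
|T_m\setminus T_m^{s_0}|<2^k\qquad\mbox{and}\qquad
\sum_{s>s_0,\ s\ {\rm busy\ for}\ m}2^{-f(s)}\leq2^{-n}.
\end{equation}
Now take $k=0$ and $m=n$. Then $\omega_{1:n}\in T_n^{s_0}$. As $\omega$ is a
path of $P$, every $s>s_0$ is busy for $n$, and so $r(s_0)\leq2^{-n}$. In
particular $\Omega_f<\infty$. The reading takes $g(n)+2d+2$ bits, and
Lemma~\ref{lem.tail} gives $C(\alpha_{1:n}|n)\leq g(n)+O(1)$.
\end{proof}

To save an unbounded number of bits we use the same counter with large $k$.
Then $s_0$ may come before $\omega_{1:m}$ is enumerated, and we must account
for the lengths that are not busy.

\begin{lemma}\label{lem.margin}
Let $g$ be moderate and let $n-f(n)$ be unbounded above. Each of conditions
{\rm (a)} and {\rm (b)} of Theorem~\ref{theo.main}{\rm (ii)} implies
condition {\rm (d)}.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem.nec}, $\Omega_f<\infty$. We keep the notation of its proof.
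Under (a), each of uncountably many sequences is a common path of $T(d)$ and
$P(d)$ for some $d$. So we can fix $d$ such that $T=T(d)$ and $P=P(d)$ have
infinitely many common paths. Under (b), fix $d$ such that the given sequence
$\omega$ is a common path. For $s>m$, let $L(m,s)$ be the set of strings in
$T_m$ that have an extension in $P_s$. This set can only shrink as $s$ grows.

\begin{claim}\label{claim}
For every $N\geq1$ there is a $D$ such that, for all sufficiently large $m$
and all $s_1>m$, if $|L(m,s_1)|<N$ then $r(s_1)\leq D2^{-m}$.
\end{claim}
\begin{proof}
Under (a), choose $N$ common paths. For large $m$ their prefixes of length $m$
are distinct and lie in every $L(m,s_1)$, so there is nothing to prove.

Under (b), we construct recursive trees
$P=P^{(0)}\supseteq P^{(1)}\supseteq\cdots\supseteq P^{(N)}$, each with
$\omega$ as a path. Suppose $P^{(i-1)}$ is given. For every $s$, the string
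$\omega_{1:s}$ lies in both $T$ and $P^{(i-1)}$. So a search defines an
increasing total recursive function $v_i$ with
\begin{equation}\label{eq.wait}
T_s^{v_i(s)}\cap P^{(i-1)}_s\neq\varnothing\quad\mbox{for all } s .
\end{equation}
Let $P^{(i)}$ be the output of Algorithm ${\cal A}$ on the tree $P^{(i-1)}$,
the target $A_j^s=\Gamma(T_j^{v_i(s)})$, and an integer $d_i$. Call this run
$i$. Since $\omega$ is incompressible under every time bound,
Lemma~\ref{lem.prune}(i) lets us choose $d_i$ so that $\omega$ is a path of
$P^{(i)}$.

Assume $|L(m,s_1)|<N$, and let $s>s_1$. Let $L^{(i)}$ be the set of strings in
$T_m$ with an extension in $P_s^{(i)}$. Then
\[
L(m,s_1)\supseteq L^{(0)}\supseteq L^{(1)}\supseteq\cdots\supseteq L^{(N)}.
\]
Suppose that $s$ is not busy for $m$ in run $i$. Take a string in the
intersection (\ref{eq.wait}). Its prefix of length $m$ is in $L^{(i-1)}$. That
prefix is also in $T_m^{v_i(s)}$, so it is not in $L^{(i)}$. Since
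$|L^{(0)}|<N$, this cannot happen for all of $i=1,\ldots,N$. Hence every
$s>s_1$ is busy for $m$ in at least one of these runs.

In run $i$, the set $A_m\cap\Gamma(P^{(i)}_{s_1})$ is contained in
$\Gamma(L(m,s_1))$, which has measure at most $(N-1)2^{-m}$. Adding the bounds
of Lemma~\ref{lem.prune}(ii) for the $N$ runs gives
$r(s_1)\leq N2^{-m}\sum_{i=1}^N2^{d_i}$.
\end{proof}

If $g$ were bounded, there would be an $N$ with $|T_m|<N$ for all $m$.
Claim~\ref{claim} with $s_1=m+1$ would give $2^{-f(m+2)}\leq D2^{-m}$ for all
large $m$, contrary to the assumption on $f$. So $g(n)\to\infty$.

Let $u$ be a lookahead with $g(u(n))\leq g(n)+O(1)$. Fix $k\geq1$, and take
$D$ from Claim~\ref{claim} for $N=2^k$. Put $m=u(n)$. Since $u(n)-n\to\infty$,
for all large $n$ the claim applies to $m$, and also $g(m)\geq k$ and
$2^{m-n}\geq\max(N,D)$. From the reading of the counter (\ref{eq.phi}) we
obtain an $s_0\geq m$ satisfying (\ref{eq.after}). There are two cases, and
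one bit tells us which holds.

If every $s>s_0$ is busy for $m$ in the run that produced $P$, then
$r(s_0)\leq2^{-n}$. Otherwise we can find an $s_1>s_0$ that is not busy for
$m$. Then $L(m,s_1)\subseteq T_m\setminus T_m^{s_0}$ has fewer than $N$
elements, so $r(s_1)\leq D2^{-m}\leq2^{-n}$. In both cases
Lemma~\ref{lem.tail} yields, for all large $n$,
\[
C(\alpha_{1:n}|n)\leq g(m)-k+2\log k+O(1)\leq g(n)-k+2\log k+O(1).
\]
The decoding procedure uses neither $D$ nor the runs $1,\ldots,N$, so the
constant does not depend on $k$. As $k$ is arbitrary, (d) follows.
\end{proof}

A different target gives a comparison at each individual length.

\begin{lemma}\label{lem.point}
Let $\Omega_f<\infty$. There is a $t$ such that every $(f,t)$-incompressible
$\omega$ satisfies $C(\alpha_{1:n}|n)\leq K(\omega_{1:n})+O(1)$.
\end{lemma}
\begin{proof}
Let $K_s(x)$ be a computable approximation that decreases to $K(x)$. Let
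$A_j^s$ be the union of the sets $\Gamma(x)$ with $|x|\leq s$ and
$K_s(x)\leq|x|-j$. Kraft's inequality gives $\lambda(A_j)\leq2^{-j}$. Run
Algorithm ${\cal A}$ on the full binary tree with this target, and take $t$
from Lemma~\ref{lem.prune}(i). Given $\omega$, fix $d$ such that $\omega$ is a
path of the output.

Let $k=K(\omega_{1:n})$. We may assume $k<n$, since
$C(\alpha_{1:n}|n)\leq n+O(1)$. Put $j=n-k$. By Kraft's inequality and
Lemma~\ref{lem.prune}(ii),
\[
\Phi(s)=|\{x\in\{0,1\}^n:K_s(x)\leq k\}|+2^n\beta_j(s)
\leq2^k+2^{k+d+1}<2^{k+d+2}.
\]
Write the reading in exactly $k+d+2$ bits, so that it also determines $k$.
From it and $n$ we find an $s_0\geq n$ satisfying (\ref{eq.counter}). Then
$K_{s_0}(\omega_{1:n})\leq k$, so every $s>s_0$ is busy for $j$. Hence
$r(s_0)\leq2^{-n}$, and Lemma~\ref{lem.tail} applies.
\end{proof}

\section{From the Sum to Infinite Sequences}\label{sect.upper}

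In this section $\Omega_f<\infty$ and $u$ is a lookahead. We use the standard
diagonalization against a martingale \cite{Sc71,LL99,Me08}, and keep track of
how many digits of $\Omega_f$ it needs. For a time bound $t$, define
\[
B_s=\{y\in\{0,1\}^s:C^t(y|s)<s-f(s)\},\qquad
W_t(x)=2^{|x|}\sum_{s\geq1}\lambda(\Gamma(B_s)\cap\Gamma(x)).
\]
The set $B_s$ is computable from $s$ and a program for $t$, and
$|B_s|<2^{s-f(s)}$. This gives the following properties.
\begin{enumerate}
\item[(W1)] $W_t(\epsilon)<\Omega_f$ and $W_t(x)=\frac12(W_t(x0)+W_t(x1))$.
In particular $W_t(x)\leq2^{|x|}\Omega_f$.
\item[(W2)] $W_t(x)$ is at least the number of $s\leq|x|$ with
$x_{1:s}\in B_s$.
\item[(W3)] For $|x|=n$, from $x$, $\alpha_{1:u(n)}$ and a program for $t$ we
can compute a rational $\widetilde W_t(x)$ with
$0\leq W_t(x)-\widetilde W_t(x)\leq2^{n-u(n)}$.
\end{enumerate}
For (W3), truncate the sum at an $s$ with $r(s)\leq2^{-u(n)}$, found by
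Lemma~\ref{lem.tail}.

Let $V$ be a finite linear combination of functions $W_t$, with nonnegative
rational coefficients of sum at most $1$. Let $\widetilde V$ be the same
combination of the $\widetilde W_t$. The {\em greedy extension} of a string
$x$ of length $n-1$ is the string $xb$, $b\in\{0,1\}$, with the smaller value
of $\widetilde V$, taking $b=0$ in a tie. By (W1) and (W3) it satisfies
\begin{equation}\label{eq.greedy}
V(xb)\leq V(x)+2^{n-u(n)} .
\end{equation}

\begin{lemma}\label{lem.one}
For every $t$ there is a sequence $\omega$ with
\[
C(\omega_{1:n}|n)\leq C(\alpha_{1:u(n)}|u(n))+O(1)
\]
and with $C^t(\omega_{1:n}|n)\geq n-f(n)$ for all but finitely many $n$. In
particular, if $\alpha$ is $g$-compressible and $g(u(n))\leq G(n)+O(1)$, then
$\omega$ is $G$-compressible and $(f,t)$-incompressible.
\end{lemma}
\begin{proof}
Start from $\epsilon$ and take greedy extensions for $V=W_t$. As $u$ is
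nondecreasing, $\omega_{1:n}$ is computable from $n$ and $\alpha_{1:u(n)}$.
By (\ref{eq.greedy}) the values $W_t(\omega_{1:n})$ are bounded. By (W2), only
finitely many $s$ have $\omega_{1:s}\in B_s$.
\end{proof}

Lemma~\ref{lem.nec} and Lemma~\ref{lem.one} with $G=g$ prove
Theorem~\ref{theo.main}(i). Next we treat all time bounds at once. The
branching device in Step 2 below is the one used in \cite{MM04}.

\begin{lemma}\label{lem.all}
Let $n_1,n_2,\ldots$ be positive integers, not necessarily forming a recursive
sequence, with $n_{e+1}\geq n_e+e$. There are $2^{\aleph_0}$ sequences
$\omega$ with the following properties. For every $t$ we have
$C^t(\omega_{1:n}|n)\geq n-f(n)$ for all but finitely many $n$. Moreover, a
fixed algorithm computes $\omega_{1:n}$ from $n$, $\alpha_{1:u(n)}$, the list
$n_1,\ldots,n_E$ of all $n_e<n$, and $E(E+3)/2$ further bits.
\end{lemma}
\begin{proof}
Let $t_1,t_2,\ldots$ be the standard enumeration of the partial recursive
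functions.

\medskip
{\bf Construction} ${\cal B}$

Put $\omega_{1:n_1}=0^{n_1}$. For $e=1,2,\ldots$ do the following.

{\bf Step 1.} Let $V_e$ be the sum of $2^{-n_i-i}W_{t_i}$ over those $i\leq e$
for which $t_i$ is total.

{\bf Step 2.} Order the $2^e$ extensions of $\omega_{1:n_e}$ by $e$ bits
according to increasing value of $V_e$. Choose either of the first two as
$\omega_{1:n_e+e}$.

{\bf Step 3.} Take greedy extensions for $V_e$ up to length $n_{e+1}$.
{\bf End of Construction}
\medskip

The choices in Step 2 give $2^{\aleph_0}$ different sequences. Steps 1 and 2
are not effective, but in round $e$ their outcome is specified by $e+1$ bits:
whether $t_e$ is total, and the $e$ bits appended. The first $E$ rounds thus
need $E(E+3)/2$ bits, which proves the second property.

The values in Step 2 are nonnegative with average $V_e(\omega_{1:n_e})$. So
the second smallest is at most $(1-2^{-e})^{-1}V_e(\omega_{1:n_e})$. Put
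$a_0=0$ and $a_e=V_e(\omega_{1:n_{e+1}})$. By (W1),
$V_e(\omega_{1:n_e})\leq a_{e-1}+2^{-e}\Omega_f$. With (\ref{eq.greedy}) this
gives
\[
a_e\leq\frac{a_{e-1}+2^{-e}\Omega_f}{1-2^{-e}}
+\sum_{n_e<n\leq n_{e+1}}2^{n-u(n)} .
\]
Hence every $a_e$ is at most
$(\Omega_f+\sum_n2^{n-u(n)})\prod_{i\geq1}(1-2^{-i})^{-1}<\infty$. If $t_i$ is
total, then $W_{t_i}(\omega_{1:n_{e+1}})\leq2^{n_i+i}a_e$ for all $e\geq i$.
The first property now follows from (W2).
\end{proof}

\begin{corollary}\label{cor.point}
There are $2^{\aleph_0}$ sequences $\omega$ that are $(f,t)$-incompressible
for every $t$ and satisfy
$C(\omega_{1:n}|n)\leq C(\alpha_{1:n}|n)+\log n+o(\log n)$.
\end{corollary}
\begin{proof}
Take $u(n)=n+\lfloor\log n\rfloor+2\lfloor\log\log2n\rfloor$ and
$n_e=2^{e^3}$, so that $E^3\leq\log n$. Describe $\omega_{1:n}$ by the
$E(E+3)/2$ further bits, the digits $\alpha_{n+1}\ldots\alpha_{u(n)}$, and a
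shortest program for $\alpha_{1:n}$ given $n$. The lengths of the first two
parts are computable from $n$.
\end{proof}

The margin in condition (d) may tend to infinity more slowly than every
unbounded nondecreasing recursive function. We therefore let the numbers $n_e$
depend on the margin, and arrange that the decoder can recover them.

\begin{lemma}\label{lem.many}
Let $g$ be moderate and $g(n)-C(\alpha_{1:n}|n)\to\infty$. Then $2^{\aleph_0}$
sequences are $g$-compressible and $(f,t)$-incompressible for every $t$.
\end{lemma}
\begin{proof}
Choose the lookahead $u$ and an integer $c\geq g(1)$ so that
$g(u(n))\leq g(n)+c$. Since $g$ is unbounded,
$\ell(k)=\max\{n:g(n)\leq k+c\}$ is a total recursive function of $k\geq0$
that tends to infinity. Put $y_k=\alpha_{1:\ell(k)}$. Then $\alpha_{1:u(n)}$
is a prefix of $y_{g(n)}$. From $C(y_k|k)\leq C(y_k|\ell(k))+O(1)$ and
$g(\ell(k))\leq k+c$ we get $k-C(y_k|k)\to\infty$. Fix an integer $b$ with
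$C(y_j|j)<j+b$ for all $j$, and put
\[
\eta_k=k+b-\max_{j\leq k}C(y_j|j).
\]
Then $\eta_k\geq1$ and $\eta_k\to\infty$.

\begin{claim}\label{claim.list}
Given $k$, the string $y_k$ and the list $\eta_0,\ldots,\eta_k$ can together
be described in $k-\eta_k+3\log\eta_k+O(1)$ bits.
\end{claim}
\begin{proof}
Consider the pairs $(j,p)$ with $0\leq j\leq k$ and
$|p|\leq\min(j+b,\,k+b-\eta_k)$ such that $U(p,j)$ is a string of length
$\ell(j)$ that is lexicographically at most $y_j$. A string $y$ is
lexicographically at most $\alpha_{1:|y|}$ exactly when $0.y<0.\alpha$ as real
numbers. This is an r.e.\ condition, since we can approximate $\Omega_f$ from
below. So the pairs can be enumerated from $k$ and $\eta_k$.

The indices $j\leq k-\eta_k$ contribute fewer than $2^{k+b-\eta_k+2}$ pairs in
all. There are at most $\eta_k$ other indices, and each contributes fewer than
$2^{k+b-\eta_k+1}$ pairs. Hence a self-delimiting code for $\eta_k$, followed
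by the number of pairs, fits in the stated length. From these data we find all
the pairs. For each $j\leq k$ they include a shortest program for $y_j$ given
$j$. So $y_j$ is the largest output with index $j$, and $C(y_j|j)$ is the
least length of a program in the list with index $j$ and that output. This
determines $\eta_0,\ldots,\eta_k$.
\end{proof}

Let $k_e$ be the least $k$ such that $\eta_j\geq e^3$ for all $j\geq k$. Put
$n_0=0$, and let $n_e$ be the least $n\geq n_{e-1}+e$ with $g(n)\geq k_e$.
Let $\omega$ be one of the sequences that Lemma~\ref{lem.all} gives for
$n_1,n_2,\ldots$.

Fix $n$. Put $k=g(n)$, and let $E$ be the number of $e\geq1$ with $n_e<n$. For
$1\leq e\leq E$ we have $k_e\leq k$. It follows that $E^3\leq\eta_k$, and that
$k_e$ is the least $k'$ such that $\eta_j\geq e^3$ for $k'\leq j\leq k$. Thus
$E$ and the description in Claim~\ref{claim.list} determine $n_1,\ldots,n_E$
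as well as $\alpha_{1:u(n)}$. The number $E$ and the further bits of
Lemma~\ref{lem.all} have a self-delimiting description of
$O(E^2+1)=O(\eta_k^{2/3})$ bits. Therefore
\[
C(\omega_{1:n}|n)\leq k-\eta_k+3\log\eta_k+O(\eta_k^{2/3})\leq g(n)+O(1).
\]
\end{proof}

Condition (c) implies (a) and (b) trivially. So Lemmas~\ref{lem.margin}
and~\ref{lem.many} prove Theorem~\ref{theo.main}(ii).

\section{Sharpness and Examples}\label{sect.sharp}

Lemma~\ref{lem.nec} compares $\omega$ and $\alpha$ at the same length, while
Lemma~\ref{lem.one} reads ahead in $\alpha$. We show that reading ahead is
necessary. The series $\sum2^{n-u(n)}$ also governs the oracle use in
computations from Chaitin's halting probability \cite{BFL16}.

\begin{lemma}\label{lem.sharp}
Let $g,G$ be nondecreasing, and let $g$ satisfy {\rm (\ref{eq.slope})} with
$0<\theta<1$. Suppose that no lookahead $u$ satisfies
$g(u(n))\leq G(n)+O(1)$. Then there are $f$ and $t$ such that
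$\Omega_f<\infty$, $\alpha$ is $g$-compressible, and no $G$-compressible
sequence is $(f,t)$-incompressible.
\end{lemma}
\begin{proof}
Subtracting a constant, assume $g(1)=0$. The function $g$ is unbounded, since
otherwise $u(n)=2n$ would contradict the hypothesis. Put
$\ell(k)=\max\{n:g(n)\leq k\}$. For every integer $a\geq0$,
\begin{equation}\label{eq.div}
\sum_n2^{n-\ell(G(n)+a)}=\infty .
\end{equation}
For if the series converged, then $u(n)=\max(n,\ell(G(n)+a))$ would be a
lookahead equal to $\ell(G(n)+a)$ for all large $n$, and we would have
$g(u(n))\leq G(n)+O(1)$.

For every $d\geq1$, the following algorithm covers the sequences that satisfy
$C(\omega_{1:n}|n)\leq G(n)+d$ for all $n$.

\medskip
{\bf Algorithm} ${\cal C}(d)$

{\bf Step 1.} Put $h(n)=\ell(G(n)+2d+1)+d-n$. Using (\ref{eq.div}), find $N$
with $\sum_{n\leq N}2^{-h(n)}\geq2$. For each value that $G$ takes on
$\{1,\ldots,N\}$, select the largest $n\leq N$ at which it is taken. Let $I$
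be the set of selected numbers. On an interval where $G$ is constant the terms
$2^{-h(n)}$ double at each step, so $\sum_{n\in I}2^{-h(n)}\geq1$.

{\bf Step 2.} Choose strings $w_n$, $n\in I$, of length $\max(0,h(n))$ such
that every infinite sequence extends one of them. To do so, assign them in
order of increasing length, from left to right, until everything is covered.
Any that remain are taken to consist of zeros.

{\bf Step 3.} Whenever we discover that $C(x|n)\leq G(n)+d$ for a new pair
$n\in I$, $x\in\{0,1\}^n$, issue a {\em request}. It has {\em parameter} $d$,
{\em type} $k=G(n)+2d+1$, and {\em region} $\Gamma(x\{0,1\}^{N-n}w_n)$.
{\bf End of Algorithm}
\medskip

A request with parameter $d$ and type $k$ has a region of measure at most
$2^{-n-h(n)}=2^{-\ell(k)-d}$. For given $d$ and $k$ at most one $n\in I$ is
involved, so there are fewer than $2^{G(n)+d+1}=2^{k-d}$ such requests.
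Summing over $d$, there are fewer than $2^k$ requests of type $k$. Every large
$d$ issues a request, since $C(0^n|n)=O(1)$.

Run all the algorithms ${\cal C}(d)$ in parallel. As the requests appear,
assign lengths $s_1<s_2<\cdots$ to them, each at least the number $N+|w_n|$ of
its request. The set of assigned lengths is recursive. Put $f(s)=\ell(k)$ if
$s$ is assigned to a request of type $k$, and $f(s)=s$ if $s$ is not assigned.
If $s$ is assigned to a request with parameter $d$, let $S(d,s)$ be the set of
prefixes of length $s$ of the sequences in its region. Let all other sets
$S(d,s)$ be empty. Then $|S(d,s)|\leq2^{s-f(s)-d}$. Take $t$ from
Lemma~\ref{lem.index}.

Let $\omega$ be $G$-compressible, and consider ${\cal C}(d)$ for any
sufficiently large $d$. The sequence $\omega_{N+1}\omega_{N+2}\ldots$ extends
$w_n$ for some $n\in I$. The pair $n,\omega_{1:n}$ causes a request, and its
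region contains $\omega$. So $\omega$ has a prefix in $\bigcup_sS(d,s)$ for
all large $d$, and hence it is not $(f,t)$-incompressible.

It remains to describe $\alpha_{1:n}$. For $k>g(n)$ we have $\ell(k)\geq n$
and $g(\ell(k)+1)>k$, so (\ref{eq.slope}) gives
$\ell(k)\geq n+(k-g(n))/\theta-O(1)$. Call an assigned length {\em low} if its
type is at most $g(n)$, and {\em high} otherwise. There are fewer than
$2^{g(n)+1}$ low lengths, and because $\theta<1$,
\[
\sum_{s\ {\rm high}}2^{-f(s)}\leq\sum_{k>g(n)}2^{k-\ell(k)}
=O\Big(2^{g(n)-n}\sum_{i\geq1}2^{i-i/\theta}\Big)=O(2^{g(n)-n}).
\]
In particular $\Omega_f<\infty$. The counter
\[
\Phi(s)=|\{i\leq s: i\mbox{ is low}\}|
+2^{n+1}\sum_{i\leq s,\ i\ {\rm high}}2^{-f(i)}
\]
is bounded by $O(2^{g(n)})$. From its reading we find an $s_0>n$ satisfying
(\ref{eq.counter}). No length beyond $s_0$ is low. The high lengths beyond
$s_0$ contribute at most $2^{-n-1}$ to $r(s_0)$, and so do the unassigned
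ones. Thus $r(s_0)\leq2^{-n}$, and Lemma~\ref{lem.tail} gives
$C(\alpha_{1:n}|n)\leq g(n)+O(1)$.
\end{proof}

Together with Lemma~\ref{lem.one}, this proves item (iv) and completes the
proof of Theorem~\ref{theo.main}.

\begin{corollary}\label{cor.sharp}
{\rm (i)} For a nondecreasing total recursive $g$ satisfying
{\rm (\ref{eq.slope})} with $0<\theta<1$, the equivalence in
Theorem~\ref{theo.main}{\rm (i)} holds for all $f$ if and only if $g$ is
moderate.

{\rm (ii)} For every rational $0<\theta<1$ there are $f$ and $t$, with
$\Omega_f<\infty$, such that no $(f,t)$-incompressible $\omega$ satisfies
$C(\omega_{1:n}|n)\leq C(\alpha_{1:n}|n)+\theta\log n+O(1)$.
\end{corollary}
\begin{proof}
For (i), use Theorem~\ref{theo.main}(i) and Lemma~\ref{lem.sharp} with $G=g$.
For (ii), use Lemma~\ref{lem.sharp} with $g(n)=\lfloor\theta n\rfloor$ and
$G(n)=\lfloor\theta(n+\lfloor\log n\rfloor)\rfloor$. Here
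$g(u(n))\leq G(n)+O(1)$ forces $u(n)\leq n+\log n+O(1)$, and then
$\sum2^{n-u(n)}$ diverges.
\end{proof}

We end with the two kinds of sequences in Lemma~\ref{lem.dkv}.

\begin{corollary}\label{cor.rec}
There is a recursive $(f,t)$-incompressible sequence for every $t$ if and only
if $\Omega_f$ is finite and a recursive real.
\end{corollary}
\begin{proof}
By Meyer's theorem \cite{Lo69}, a sequence $\omega$ is recursive exactly when
$C(\omega_{1:n}|n)=O(1)$. Apply Theorem~\ref{theo.main}(i) with $g=0$.
\end{proof}

\begin{corollary}\label{cor.kummer}
There is a nondecreasing total recursive $f$ with the following properties.
For every $t$, some $\log n$-compressible sequence is $(f,t)$-incompressible.
For some $t$ there are only countably many such sequences, and no
$\log n$-compressible sequence is $(f,t)$-incompressible for all $t$.
\end{corollary}
\begin{proof}
Kummer (\cite{Ku96}, Theorem 3.1) constructed an r.e.\ set whose
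characteristic sequence $\zeta$ has $C(\zeta_{1:n})\geq2\log n-O(1)$ for
infinitely many $n$. An enumeration of the set writes $0.\zeta$ as a recursive
series of powers of $2$. As in \cite{BDNM15}, split each term into equal
powers of $2$ that are no larger than the preceding terms. This gives a
nondecreasing total recursive $f$ with $\alpha=\zeta$. Since $\zeta$ is not
recursive, $n-f(n)$ is unbounded above.

By Barzdins's result quoted in Section~\ref{sect.related}, $\zeta$ is
$\log n$-compressible, so Theorem~\ref{theo.main}(i) gives the first
assertion. Suppose $C(\zeta_{1:n}|n)=\lfloor\log n\rfloor-e$ with $e\geq1$.
A self-delimiting code for $e$, followed by $n$ in binary and a shortest
program for $\zeta_{1:n}$ given $n$, can be parsed from its total length.
Hence $C(\zeta_{1:n})\leq2\log n-e+2\log e+O(1)$. So $e$ is bounded on
Kummer's lengths, and condition (d) fails for $g(n)=\lfloor\log n\rfloor$.
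By Theorem~\ref{theo.main}(ii), conditions (a) and (b) fail as well.
\end{proof}

\section{Conclusions}\label{sect.concl}

For recursive $f$ and moderate $g$, the single real number $\Omega_f$ decides
whether compressibility to $g(n)$ is compatible with time-bounded
incompressibility below $n-f(n)$ for every time bound. When $n-f(n)$ is
unbounded above, it also decides whether there are uncountably many examples,
and whether one example serves for all time bounds. For bounds such as
$g(n)=\lfloor n/2\rfloor$, compressibility of $\Omega_f$ remains necessary but
is no longer sufficient. There our answer is accurate to within $O(\log n)$,
and we leave open the problem of an exact criterion.

\end{document}
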